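# How Much Noise Can Lookahead–Minmax Tame? A Phase Transition at $k\alpha^2=1$ on Linear Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead–minmax and its nested form were proposed as a way to train games without large minibatches. We determine how far this can be taken on monotone linear games with multiplicative noise. The base optimizer is simultaneous gradient descent ascent (GDA) or extragradient, with step size $\eta$ and fresh samples at every gradient evaluation. Let $\mu$ and $L$ bound the singular values of the Jacobian, and let $\sigma^2$ bound the noise variance.

Suppose that $d$ nested levels share a period $k$ and a weight $\alpha\in(1/k,1)$, with $\alpha<1-1/k$ for GDA, and that $\eta L$ is below a constant depending on $(k,\alpha)$. Up to factors depending only on $(k,\alpha)$, the batch size necessary and sufficient for convergence in the worst case is
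$$\frac{\sigma^2}{\mu^2k^d}+\eta^2\sigma^2\cdot\begin{cases}1,&k\alpha^2<1,\\ \log(1/(\eta\mu)),&k\alpha^2=1,\\ (\eta\mu)^{-\log(k\alpha^2)/\log(k\alpha)},&k\alpha^2>1.\end{cases}$$
Below this order the iterates diverge almost surely on a bilinear game with four parameters per player. For $k\alpha^2\le1$, large depth and $\eta L\to0$, we also find the exact constant. The proofs use a correspondence with hierarchical pinning models and a hypercontractive inequality for quaternions.

## 1 Introduction

Gradient noise is especially harmful in games. The mean dynamics can rotate around an equilibrium while barely approaching it, so a small random outward drift may decide the outcome. Chavdarova et al. (2019) showed that this can make stochastic extragradient diverge in mean square on a bilinear game. A standard remedy is a larger batch.

Chavdarova et al. (2021) proposed a cheaper one, based on the Lookahead optimizer of Zhang et al. (2019). Every $k$ steps, their *Lookahead–minmax* moves both players part of the way back to a stored point. They also nest this operation. Their Theorem 3 shows that the wrapper preserves local linear convergence of a deterministic base optimizer. Their evidence that it can replace large batches in games is experimental.

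We ask how small the batch can be made, with any amount of nesting allowed.

**Contributions.** Our theorems concern linear games with multiplicative noise, and simultaneous GDA or extragradient with fresh samples.

- We prove an explicit batch-size lower bound for every step size, depth and level-dependent choice of periods and weights (Theorem 1). When it is violated, the iterates diverge almost surely on one bilinear game with four parameters per player.
- For small steps and a common pair $(k,\alpha)$ with $1/k<\alpha<1$ (and $\alpha<1-1/k$ for GDA), we give matching upper and lower bounds at every depth (Theorem 2). Nesting removes the dependence on conditioning exactly when $k\alpha^2<1$.
- In the same range, for $k\alpha^2\le1$ and large depth, we find the asymptotically exact threshold as $\eta L\to0$ (Theorem 3).

Chavdarova et al. (2021) use $\alpha=1/2$ for GANs, and their shortest period is $k=5$. With $\alpha=1/2$, the period $k=4$ is exactly critical. For $k=5$ and $\eta\asymp1/L$, the batch must grow at least like $(\sigma/L)^2(L/\mu)^{0.2435\ldots}$ at every depth.

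## 2 Background

**Stochastic linear games.** Write $z=(x,y)$. A sample $\xi$ defines a loss $\mathcal L_\xi(x,y)$ and a joint vector field $F_\xi=(\nabla_x\mathcal L_\xi,-\nabla_y\mathcal L_\xi)$. For $0<\mu\le L$ and $\sigma>0$, let $\mathcal G(\mu,L,\sigma)$ be the class of finite-dimensional games with $F_\xi(z)=(J+X_\xi)z$, where $\mathbb EX_\xi=0$ and, for all $z$,
$$\langle Jz,z\rangle\ge0,\qquad \mu\|z\|\le\|Jz\|\le L\|z\|,\qquad \mathbb E\|X_\xi z\|^2\le\sigma^2\|z\|^2 .$$
Such games arise by linearizing a convex–concave game at a nondegenerate equilibrium shared by all samples. We call a game *isotropic* if $J^\top=-J$, $J^2=-\mu^2I$, and $\mathbb E\|X_\xi z\|^2=\sigma^2\|z\|^2$ for all $z$.

**Base optimizers.** Let $X$ and $X'$ be independent averages of $B$ independent copies of $X_\xi$. One base step multiplies $z$ by
$$M_0=I-\eta(J+X)\quad\text{(GDA)},\qquad M_0=I-\eta(J+X)\big(I-\eta(J+X')\big)\quad\text{(EG)}.$$

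**Nested Lookahead–minmax.** Given integers $k_j\ge1$ and weights $\alpha_j\in(0,1]$, define
$$M_j=(1-\alpha_j)I+\alpha_jM_{j-1}^{(k_j)}\cdots M_{j-1}^{(1)},\qquad j=1,\dots,d,\tag{NLA}$$
where superscripts denote independent copies. The slowest weights follow $z_{T+1}=M_d^{(T)}z_T$. Depth one is Lookahead–minmax, and depth two is the nesting scheme in Algorithm 6 of Chavdarova et al. (2021).

Throughout, we write
$$\varphi=\eta\mu,\qquad \nu=\eta^2\sigma^2/B,\qquad K_j=k_1\cdots k_j,\qquad A_j=\alpha_1\cdots\alpha_j,$$
with $K_0=A_0=1$.

## 3 Lookahead–minmax under minibatch noise

On an isotropic game, the first two moments obey a scalar recursion. It starts from
$$(m_0,v_0)=(1-i\varphi,\ \nu)\ \text{ for GDA},\qquad (m_0,v_0)=\big(1-i\varphi-\varphi^2,\ \nu(1+2\varphi^2+\nu)\big)\ \text{ for EG},$$
and continues with
$$m_j=1-\alpha_j+\alpha_jm_{j-1}^{k_j},\qquad v_j=\alpha_j^2\Big[(|m_{j-1}|^2+v_{j-1})^{k_j}-|m_{j-1}|^{2k_j}\Big].\tag{MR}$$
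Put $s_d(\varphi,\nu)=|m_d|^2+v_d$. Lemma 1 in Appendix A gives $\mathbb E\|M_dz\|^2=s_d(\varphi,\nu)\|z\|^2$.

**Observation 1: rotation and noise scale differently.** Linearize (MR) at $(m,v)=(1,0)$. A level multiplies $1-m$ by $k\alpha$, and it multiplies $v$ by $k\alpha^2$. When $k\alpha>1$, about $\log(1/\varphi)/\log(k\alpha)$ levels are needed to bring the rotation angle to order one. The value of $k\alpha^2$ decides whether the variance grows or shrinks during those levels. This is the intuition for the phase transition.

**Observation 2: second moments do not decide divergence.** Consider scalar minimization with $J=\mu$ and noise for which $1-\eta(\mu+X)>0$ always. Then $M_d>0$ and $\mathbb EM_d<1$, so $z_T\to0$ almost surely at every depth and batch size. Yet the moments follow (MR) from $(1-\varphi,\nu)$, and the second moment grows exponentially when $\varphi$ is small enough.

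A lower bound on convergence therefore needs more than (MR).

### 3.1 A bilinear game on which typical paths diverge

Identify $\mathbb R^4$ with the quaternions $\mathbb H$, and let $\operatorname{Im}\mathbb H=\operatorname{span}(\mathbf i,\mathbf j,\mathbf k)$. Consider
$$\min_{x\in\mathbb H}\max_{y\in\mathbb H}\ \mathbb E\,\big\langle x,(\mu\mathbf i+\xi)\,y\,\mathbf i\big\rangle,\qquad \xi\sim\mathcal N\big(0,\tfrac{\sigma^2}{3}I_3\big)\text{ in }\operatorname{Im}\mathbb H.\tag{QG}$$
Every sampled game is bilinear. The game is isotropic, and it belongs to $\mathcal G(\mu,L,\sigma)$ for every $L\ge\mu$.

**Theorem 1.** *Run (NLA) on (QG) with GDA or EG, and with any $\eta>0$, $B\ge1$, $d\ge0$ and $(k_j,\alpha_j)_{j\le d}$. For every $z_0\ne0$, almost surely,*
$$\log s_d(\varphi,\nu/3)\ \le\ \lim_{T\to\infty}\frac1T\log\|z_T\|^2\ \le\ \log s_d(\varphi,\nu).\tag{1}$$
*In particular, $\|z_T\|\to\infty$ exponentially fast, almost surely, if*
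$$B\le\min_{0\le j\le d}\max\Big\{\frac{\eta^2\sigma^2}{6}K_jA_j^2,\ \frac{\eta\sigma^2}{12\mu}A_j\Big\}.\tag{2}$$

The proof is in Appendix B. By (1), a typical path at batch size $B$ grows at least as fast as the root mean square at batch size $3B$. The factor 3 does not depend on the depth or on the number of samples in an outer step.

**Corollary 1.** *On (QG), each of the following implies almost sure divergence.*

1. $B\le\alpha_1\cdots\alpha_d\,\eta\sigma^2/(12\mu)$.
2. *For some $\gamma\in[0,1]$, every level satisfies $k_j^{1-\gamma}\alpha_j^{2-\gamma}\ge1$, and $B\le\eta^2\sigma^2(\eta\mu)^{-\gamma}/12$.*

*Proof.* The first condition implies (2) because $A_j\ge A_d$. The second does so because
$$\max\{K_jA_j^2,\ A_j/\varphi\}\ge(K_jA_j^2)^{1-\gamma}(A_j/\varphi)^\gamma\ge\varphi^{-\gamma}.\tag{3}$$
∎

Thus, at fixed step size, weights and depth, the batch must grow at least linearly in $1/\mu$, however the periods are tuned. Part 2, with $\gamma=\log(5/4)/\log(5/2)=0.2435\ldots$, covers every nesting with all $\alpha_j\ge1/2$ and all $k_j\ge5$.

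## 4 The critical batch size

Now let all levels share $(k,\alpha)$, with
$$1/k<\alpha<1\ \text{ for EG},\qquad 1/k<\alpha<1-1/k\ \text{ for GDA}.\tag{H}$$
The extra restriction for GDA is the known small-step condition for one level to stabilize a noiseless bilinear game (Sanyal & Chavdarova, 2025). Define
$$\gamma=\frac{\log(k\alpha^2)}{\log(k\alpha)},\qquad \Psi=\begin{cases}1,&k\alpha^2<1,\\ \log(1/\varphi),&k\alpha^2=1,\\ \varphi^{-\gamma},&k\alpha^2>1,\end{cases}\qquad B_d=\frac{\sigma^2}{\mu^2k^d}+\eta^2\sigma^2\Psi .$$

**Theorem 2.** *Assume (H). There are $c,C>0$, depending only on $(k,\alpha)$, such that the following hold whenever $0<\eta L\le c$ and $d\ge1$.*

*(a) If $B\ge CB_d$, then on every game in $\mathcal G(\mu,L,\sigma)$,*
$$\mathbb E\|z_T\|^2\le\Big(1-c\min\{1,(k\alpha)^d\eta\mu\}^2\Big)^T\|z_0\|^2,$$
*and hence $z_T\to0$ almost surely.*

*(b) If $B\le cB_d$, then on (QG), $\|z_T\|\to\infty$ almost surely from every $z_0\neq0$.*

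The proof is in Appendix C. Each added level divides the first term of $B_d$ by $k$, and no depth reduces the second. A smaller second term costs iterations: at the first depth with $(k\alpha)^d\varphi\ge1$, an outer step takes $k^d\asymp\varphi^{-(2-\gamma)}$ base steps.

For $k\alpha^2\le1$ the constant can be identified. If $k\alpha^2<1$, let $w$ be the positive solution of $\alpha^2((1+w)^k-1)=w$. Define $\nu_c>0$ by $\nu_c=w$ for GDA and by $\nu_c(1+\nu_c)=w$ for EG. Set
$$B^\sharp=\begin{cases}\eta^2\sigma^2/\nu_c,&k\alpha^2<1,\\ (k-1)\,\eta^2\sigma^2\log_k\big(1/(\eta\mu)\big),&k\alpha^2=1.\end{cases}$$

**Theorem 3.** *Assume (H) and $k\alpha^2\le1$. For each $\varepsilon\in(0,1)$ there is $c=c(k,\alpha,\varepsilon)>0$ such that the following hold whenever $0<\eta L\le c$.*

*(a) If $B\ge(1+\varepsilon)B^\sharp$ and $(k\alpha)^d\eta\mu\ge1$, then $\mathbb E\|z_T\|^2\to0$ geometrically on every game in $\mathcal G(\mu,L,\sigma)$.*

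*(b) If $B\le(1-\varepsilon)B^\sharp$, then for every $d$ there is a bilinear game in $\mathcal G(\mu,L,\sigma)$ on which $\|z_T\|\to\infty$ almost surely from every $z_0\ne0$. Its dimension may depend on all the parameters.*

The proof is in Appendix D.

**Remark 1 (local convergence).** Theorem 2(a) also gives a local result for nonlinear games. Suppose $F_\xi(z)=(J+X_\xi)z+o(\|z\|)$ uniformly in $\xi$, where $X_\xi$ is bounded and the linear part satisfies the hypotheses of Theorem 2(a). An outer step is then $M_dz+o(\|z\|)$, so it contracts in mean square on some ball of radius $r$. Stop the process when it leaves this ball. The maximal inequality for nonnegative supermartingales gives $z_T\to0$ with probability at least $1-\|z_0\|^2/r^2$.

## 5 Related work

**Lookahead.** Ha & Kim (2022), Pethick et al. (2023) and Sanyal et al. (2026) study convergence of one-level Lookahead in games. Pushkin & Barba (2021) study nested Lookahead for minimization. The closest stochastic analyses we know of are those of Agarwala (2026) and Sharma et al. (2026), which concern second moments for a single outer loop in minimization. We know of no published batch-size threshold for nested Lookahead in games.

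**Noise in games.** The divergence result of Chavdarova et al. (2019) concerns the second moment of extragradient without a wrapper. Ours holds along almost every path and at every nesting depth. It is a limit on Lookahead with given hyperparameters. Other methods handle noise by reducing variance (Chavdarova et al., 2019), reusing a sample (Mishchenko et al., 2020), or separating step sizes (Hsieh et al., 2022).

**Pinning models.** For $k=2$ and positive scalar multipliers, (NLA) is the hierarchical pinning model of Derrida, Hakim & Vannimenus (1992). There, $k\alpha^2=1$ separates irrelevant from relevant disorder (Giacomin et al., 2010a,b). The variance recursion and its logarithmic scale at the critical point come from that literature. Berger & Lacoin (2018) obtain the sharp critical constant for the non-hierarchical model. Those results concern positive weights, for which typical growth is at most the growth of the mean. We need the opposite comparison, for rotating and noncommuting multipliers.

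**Tools.** The tensorization in Lemma 2 follows the standard argument for hypercontractive inequalities (Bonami, 1970; Borell, 1982). That typical and mean-square growth agree in high dimension, as used in Lemma 6, is an idea going back to Cohen & Newman (1984).

## 6 Conclusion

For small steps and under (H), nesting makes the required batch size on monotone linear games independent of conditioning exactly when $k\alpha^2<1$. On the critical line a logarithm remains, and above it a power remains.

Our results do not cover Adam, alternating updates, sample reuse or additive noise. We leave open the exact constant for $k\alpha^2>1$, and whether one parameter per player suffices for the lower bounds.

## A Moment recursion

Let $N_j=\mathbb EM_j$ and $V_j=\sup_{\|z\|=1}\mathbb E\|(M_j-N_j)z\|^2$. By independence, $N_j=(1-\alpha_j)I+\alpha_jN_{j-1}^{k_j}$. Also
$$\mathbb E\|M_jz\|^2\le(\|N_j\|^2+V_j)\|z\|^2.$$

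**Lemma 1.** *On $\mathcal G(\mu,L,\sigma)$, we have $V_0\le\nu$ for GDA, $V_0\le\nu(1+2\eta^2L^2+\nu)$ for EG, and*
$$V_j\le\alpha_j^2\Big[(\|N_{j-1}\|^2+V_{j-1})^{k_j}-\|N_{j-1}\|^{2k_j}\Big].$$
*On an isotropic game, $\|N_jz\|=|m_j|\,\|z\|$ and $\mathbb E\|(M_j-N_j)z\|^2=v_j\|z\|^2$.*

*Proof.* For GDA, $M_0-N_0=-\eta X$. For EG,
$$M_0-N_0=-\eta X(I-\eta J-\eta X')+\eta^2JX'.$$
Applied to $z$, the two summands are orthogonal in $L^2$. Monotonicity gives $\|I-\eta J\|^2\le1+\eta^2L^2$, and the bounds on $V_0$ follow.

Dropping the level indices,
$$M^{(k)}\cdots M^{(1)}-N^k=\sum_{l=1}^kN^{k-l}(M^{(l)}-N)M^{(l-1)}\cdots M^{(1)}.$$
Applied to a unit vector, the summands are martingale differences. The $l$-th has second moment at most $\|N\|^{2(k-l)}V(\|N\|^2+V)^{l-1}$. Summing gives the recursion.

On an isotropic game, every real polynomial $P$ satisfies $\|P(\eta J)z\|=|P(i\varphi)|\,\|z\|$. By induction, all the estimates above are then equalities for every $z$, with $L=\mu$. ∎

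## B Proof of Theorem 1

**Lemma 2 (hypercontractivity).** *Let $Z:(\operatorname{Im}\mathbb H)^n\to\mathbb H$ be a polynomial map. Suppose that in each variable $a$, with the others fixed, it has the form $P+QaR$ with $P,Q,R\in\mathbb H$. If $a_1,\dots,a_n$ are independent $\mathcal N(0,\tau I_3)$, then*
$$\mathbb E\log|Z(a_1,\dots,a_n)|^2\ \ge\ \log\mathbb E\big|Z(a_1/\sqrt3,\dots,a_n/\sqrt3)\big|^2 .$$

*Proof.* Fix $\epsilon>0$ and $p\in\mathbb H$. Let $W_t$ be standard Brownian motion in $\operatorname{Im}\mathbb H$, and put $S_t=|p+W_t|^2+\epsilon+\tau-t$ for $0\le t\le\tau$. By Itô's formula, the drift of $\log S_t$ is
$$\frac{3-1}{S_t}-\frac{2|\operatorname{Im}(p+W_t)|^2}{S_t^2}\ \ge\ 0 .$$
The stochastic integrand is bounded. Therefore
$$\mathbb E\log(\epsilon+|p+a_1|^2)\ge\log(\epsilon+|p|^2+\tau)=\log\big(\epsilon+\mathbb E|p+a_1/\sqrt3|^2\big).$$
If $QR\neq0$, then $|P+QaR|=|Q||R|\,|Q^{-1}PR^{-1}+a|$. Rescaling $\epsilon$ gives
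$$\exp\mathbb E\log\big(\epsilon+|P+Qa_1R|^2\big)\ge\epsilon+\mathbb E\big|P+Qa_1R/\sqrt3\big|^2,\tag{4}$$
which is trivial when $QR=0$.

Let $b_1,\dots,b_n$ be copies of $a_1/\sqrt3$, independent of each other and of the $a_l$. For $b=(b_{l+1},\dots,b_n)$ define
$$Y_l^b=\epsilon+|Z(a_1,\dots,a_l,b)|^2,\qquad Y_l=\mathbb E_bY_l^b .$$
Fix $a_1,\dots,a_{l-1}$. Jensen's inequality gives $\exp\mathbb E_{a_l}\log(Y_l^b/Y_l)\le\mathbb E_{a_l}(Y_l^b/Y_l)$, and the right side has mean one over $b$. Together with (4), this yields
$$\exp\mathbb E_{a_l}\log Y_l\ \ge\ \mathbb E_b\exp\mathbb E_{a_l}\log Y_l^b\ \ge\ Y_{l-1}.$$
Hence $\mathbb E\log Y_n\ge\log Y_0$. Let $\epsilon\downarrow0$ and use monotone convergence. ∎

For the recursion (MR), put $\delta_j=|1-m_j|$ and $t_j=|m_j|^2+v_j/2$. We will use three inequalities:
$$v_j\ge k_j\alpha_j^2\,v_{j-1}\,t_{j-1}^{k_j-1},\tag{5}$$
$$\delta_j\le k_j\alpha_j\,\delta_{j-1}\max\{1,|m_{j-1}|\}^{k_j-1},\tag{6}$$
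$$t_j\ge1-2\delta_j+v_j/2.\tag{7}$$
Inequality (5) is Jensen's inequality applied to $(r+v)^k-r^k=kv\int_0^1(r+uv)^{k-1}du$. Inequality (6) follows by factoring $1-m^k$. Inequality (7) follows from $|m|^2\ge2|m|-1$.

**Lemma 3.** *If every $j\in\{0,\dots,d\}$ satisfies $\nu K_jA_j^2\ge2$ or $\nu A_j\ge4\varphi$, then $s_d(\varphi,\nu)>1$.*

*Proof.* We show by induction that
$$v_j\ge\nu K_jA_j^2,\qquad \varphi v_j\ge\nu A_j\delta_j,\qquad t_j\ge1 .$$
At any level, the first two inequalities and the hypothesis give $v_j\ge2$ or $v_j\ge4\delta_j$. Either one implies the third inequality.

The first two hold at $j=0$, since $\delta_0=\varphi$ for GDA and $\delta_0=\varphi\sqrt{1+\varphi^2}$ for EG. If all three hold at $j-1$, then $t_{j-1}\ge\max\{1,|m_{j-1}|\}$, so (5) and (6) give the first two at $j$.

Finally, $s_d=t_d+v_d/2>1$. ∎

*Proof of Theorem 1.* Put $q=\mu\mathbf i+\xi$. Left multiplication by $q$ and right multiplication by $\mathbf i$ are commuting skew-symmetric maps. Hence $F_\xi(x,y)=(qy\mathbf i,-qx\mathbf i)$.

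In the coordinates $u_\pm=x\pm y\mathbf i$, this field is $u_\pm\mapsto\pm qu_\pm$, and $|u_+|^2+|u_-|^2=2\|z\|^2$. An outer step therefore multiplies $u_\pm$ on the left by a random quaternion $Z_\pm$. Conjugation by $\mathbf j$ maps the law of $q$ to that of $-q$, so $|Z_+|$ and $|Z_-|$ have the same law.

On $u_+$, the base multiplier is
$$1-\varphi\mathbf i-a\quad\text{(GDA)},\qquad 1-(\varphi\mathbf i+a)(1-\varphi\mathbf i-a')\quad\text{(EG)},$$
where $a,a'$ are independent $\mathcal N(0,\frac\nu3I_3)$. In each noise variable this has the form $P+QaR$. That form is preserved by adding a constant and by multiplying by constants on either side. Each noise variable enters only one factor in (NLA), so $Z_+$ satisfies the hypothesis of Lemma 2.

Dividing the noise by $\sqrt3$ replaces $\nu$ by $\nu/3$. Lemmas 1 and 2, together with Jensen's inequality, now give
$$\log s_d(\varphi,\nu/3)\le\mathbb E\log|Z_\pm|^2\le\log s_d(\varphi,\nu).$$
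The quaternion norm is multiplicative. Applying the strong law of large numbers to each nonzero component $u_\pm$ proves (1). Condition (2) is the hypothesis of Lemma 3 with $\nu/3$ in place of $\nu$. ∎

## C Proof of Theorem 2

In this appendix, constants depend only on $(k,\alpha)$ unless stated otherwise, and $\eta L$ is sufficiently small. Write
$$\beta=k\alpha^2,\qquad \varphi_j=(k\alpha)^j\varphi,\qquad \Lambda=\frac{\log(1/\varphi)}{\log(k\alpha)},\qquad \ell=\lceil\Lambda\rceil .$$
Then $\varphi_j^2=\beta^jk^j\varphi^2$ and $\sum_{j=0}^\ell\beta^j=O(\Psi)$.

### C.1 Convergence

**Lemma 4.** *There is $c_1\in(0,1)$ such that $\|N_j\|^2\le1-c_1\min\{1,\varphi_j\}^2$ for all $j\ge1$ and all games in $\mathcal G(\mu,L,\sigma)$.*

*Proof.* Put $D_j=I-N_j$. We first show that, for some $c_0>0$ and all $j\ge1$,
$$\|N_jz\|^2\le\|z\|^2-c_0\|D_jz\|^2 .\tag{8}$$

We have $N_1=P(\eta J)$ for a polynomial $P(u)=1-p_1u+p_2u^2+\cdots$. Here $p_1=k\alpha$, while $p_2=\alpha k(k-1)/2$ for GDA and $p_2=\alpha k(k+1)/2$ for EG. Condition (H) gives $2p_2>p_1^2$.

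Write $1-P(u)=p_1uQ(u)$ and $z'=Q(\eta J)z$. Then $D_1z=p_1\eta Jz'$, so $\langle D_1z,z'\rangle\ge0$. Up to errors of norm $O(\eta L)\,\eta\|Jz\|$,
$$D_1z=p_1\eta Jz,\qquad z-z'=(p_2/p_1)\eta Jz .$$
Consequently,
$$\|z\|^2-\|N_1z\|^2\ge2\langle D_1z,z-z'\rangle-\|D_1z\|^2\ge\big(2p_2/p_1^2-1-O(\eta L)\big)\|D_1z\|^2 .$$
This proves (8) for $j=1$. The expansion of $D_1z$ also gives $\|D_1^{-1}\|\le2/\varphi_1$.

For $j\ge2$, (8) follows inductively from $\|N_{j-1}\|\le1$ and the identity
$$\|N_jz\|^2=(1-\alpha)\|z\|^2+\alpha\|N_{j-1}^kz\|^2-\tfrac{1-\alpha}{\alpha}\|D_jz\|^2.\tag{9}$$

Inequality (8) also holds for complex vectors. Let $\omega\ne1$ be a $k$-th root of unity, let $\|z\|=1$, and put $e=\|z-\omega N_jz\|$. Then $\|N_jz\|\ge1-e$, so (8) gives $c_0\|D_jz\|^2\le2e$. Hence
$$|1-\omega|\le e+\|D_jz\|\le e+\sqrt{2e/c_0}.$$
Thus $\|(I-\omega N_j)^{-1}\|=O(1)$. The partial fraction identity
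$$k(I-N_j^k)^{-1}=\sum_{\omega^k=1}(I-\omega N_j)^{-1}$$
now gives $\|D_{j+1}^{-1}\|\le(\|D_j^{-1}\|+O(1))/(k\alpha)$. Since $k\alpha>1$, we obtain $\|D_j^{-1}\|\le2/\varphi_j+O(1)$. Insert this in (8). ∎

*Proof of Theorem 2(a).* Let $g(v)=\alpha^2((1+v)^k-1)$. Lemmas 1 and 4 give
$$V_1\le\beta\nu\,(1+O(\eta L+\nu))\ \text{ for }\nu\le1,\qquad V_{j+1}\le g(V_j)\ \text{ for }j\ge1.\tag{10}$$
For any $h>(k-1)/2$ there is $\bar v\in(0,1/h)$ such that $g(v)\le\beta v/(1-hv)$ on $[0,\bar v]$. By induction, for any $U\ge V_1$,
$$V_j\le\frac{\beta^{j-1}U}{1-hU\sum_{l=0}^{j-2}\beta^l},\tag{11}$$
as long as the denominators stay positive and the right sides stay at most $\bar v$.

Take $h=k$. If $B\ge CB_d$, then $\nu\Psi\le1/C$ and $\nu\le k^d\varphi^2/C$. For large $C$ we may take $U=2\beta\nu$, and (11) gives $V_j\le4\beta^j\nu$ for $1\le j\le\ell$.

If $d<\ell$, then $\varphi_d<1$ and $V_d\le4\varphi_d^2/C$. By Lemma 4, $\|N_d\|^2+V_d\le1-c_1\varphi_d^2/2$, as required.

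If $d\ge\ell$, then $\varphi_\ell\ge1$ and $V_\ell=O(\nu\Psi)\le c_1/2$. Put $r_j=\sup_{\|z\|=1}(\mathbb E\|M_jz\|^2)^{1/2}$, so that $r_\ell^2\le1-c_1/2$. Independence and Minkowski's inequality give
$$r_{j+1}\le1-\alpha+\alpha r_j^k .$$
Because $k\alpha>1$, there is $\bar r\in[\sqrt{1-c_1/2},1)$ with $1-\alpha+\alpha\bar r^k\le\bar r$. Hence $r_d\le\bar r$ for all $d\ge\ell$.

Iterating over $T$ proves the stated bound. It implies $\mathbb E\sum_T\|z_T\|^2<\infty$, and hence almost sure convergence. ∎

### C.2 Divergence

Applied to (QG), Lemma 4 gives $|m_j|\le1$ for $j\ge1$. Also $\delta_0\le2\varphi$ and $\delta_1\le2\varphi_1$ for small $\varphi$. By (6),
$$\delta_j\le2\varphi_j\quad\text{for all }j\ge0.\tag{12}$$

**Lemma 5.** *Let $\beta=1$ and $\varepsilon>0$. If $\varphi$ is sufficiently small in terms of $(k,\varepsilon)$ and $\nu\ge\frac{2(1+\varepsilon)}{(k-1)\Lambda}$, then $s_d(\varphi,\nu)>1$ for every $d$.*

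*Proof.* Choose $\zeta\in(0,1)$ with $1+\zeta<(1-\zeta)^2(1+\varepsilon)$, and set $h=(1-\zeta)(k-1)/2$.

For $j\le(1-\zeta)\Lambda$ and small $\varphi$, (12) gives $\delta_j\le2\varphi^\zeta\le\zeta\nu/4$. In this range, (5), (7) and induction yield
$$v_j\ge\nu,\qquad t_j\ge1+(1-\zeta)v_j/2,\qquad v_{j+1}\ge v_j(1+hv_j).$$
While $hv_j\le\zeta$, each level lowers $1/v_j$ by at least $h/(1+\zeta)$. Afterwards, each level multiplies $v_j$ by at least $1+\zeta$. So $v_j$ reaches 2 within
$$\frac{1+\zeta}{h\nu}+O_{k,\zeta}(1)\le\frac{(1+\zeta)\Lambda}{(1-\zeta)(1+\varepsilon)}+O_{k,\zeta}(1)$$
levels. For small $\varphi$ this is less than $(1-\zeta)\Lambda$, so it happens inside the range above.

From then on, $v_j\ge2$ implies $t_j\ge1$, and (5) gives $v_{j+1}\ge v_j$. Thus $s_d>t_d\ge1$ for all $d$. ∎

*Proof of Theorem 2(b).* If $B\le cB_d$, then $\nu\ge\min\{1/\Psi,k^d\varphi^2\}/(2c)$. By Theorem 1, it suffices to show that $s_d(\varphi,\nu)>1$ whenever $\nu$ exceeds a large constant times either $1/\Psi$ or $k^d\varphi^2$. The factor 3 is absorbed in $c$.

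*Case 1: $\nu\Psi$ is large.*

- If $\beta>1$, then $\gamma\in(0,1)$ and $k^{1-\gamma}\alpha^{2-\gamma}=1$. Use (3) and Lemma 3.
- If $\beta=1$, use Lemma 5 with $\varepsilon=1$.
- If $\beta<1$, then $v_j\ge2/\beta$ implies $t_j\ge1/\beta$, and (5) gives $v_{j+1}\ge v_j$. So $\nu\ge2/\beta$ suffices.

*Case 2: $\nu/(k^d\varphi^2)$ is large.* Put $\rho_j=1-|m_j|^2$, so that $\rho_0\le\varphi^2$. Identity (9), which holds for every $j\ge1$, together with (12) and Bernoulli's inequality gives
$$\rho_j\le k\alpha\,\rho_{j-1}+4\varphi_j^2/\alpha .$$
Since $k\alpha>1$, it follows that $\rho_j\le C_1\varphi_j^2$ for a constant $C_1$. In particular, $t_j\ge1-C_1\varphi_j^2$.

Choose $c_2>0$ so small that $\varphi_d\le c_2$ implies $\prod_{j<d}t_j^{k-1}\ge1/2$. If $\varphi_d\le c_2$, then (5) gives $v_d\ge\beta^d\nu/2$, and
$$s_d\ge1+\beta^d\big(\nu/2-C_1k^d\varphi^2\big)>1 .$$
If $\varphi_d>c_2$, then
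$$k^d\varphi^2=\varphi_d^{2-\gamma}\varphi^\gamma\ge c_2^{2-\gamma}/\Psi,$$
and Case 1 applies. ∎

## D Proof of Theorem 3

The factor 3 in Theorem 1 can be removed by increasing the dimension.

**Lemma 6.** *Fix the hyperparameters and the batch size, and suppose $s_d(\varphi,\nu)>1$. Let $G$ be an $n\times n$ matrix of independent standard Gaussians. For all large $n$, (NLA) diverges almost surely from every $z_0\ne0$ on the isotropic game*
$$\mathcal L_G(x,y)=x^\top(\mu I+\sigma G/\sqrt n)\,y.$$

*Proof.* Identify $(x,y)$ with $x+iy\in\mathbb C^n$, so that $J$ is multiplication by $-i\mu$. Consider one outer step from a unit vector $u_1$. Let $u_l=(x_l,y_l)$, for $1\le l\le H$, be its successive query points, and let $u_{H+1}$ be its output.

A minibatch average of $G$ has the law of $G/\sqrt B$. With independent copies $G_l$ of $G$, put
$$e_0=u_1,\qquad e_l=(G_ly_l,-G_l^\top x_l)/\sqrt n .$$
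Then $u_{l+1}=\sum_{p\le l}c_{lp}e_p$, with complex coefficients that do not depend on $n$ or $u_1$. For $l\ge1$, the coefficient $c_{ll}$ is $-\sqrt\nu$ times a possibly empty product of weights. It is therefore real and nonzero.

Given the past, the two halves of $e_l$ have laws $\mathcal N(0,\|y_l\|^2I/n)$ and $\mathcal N(0,\|x_l\|^2I/n)$. Thus, conditionally on the past and for $p<l$,
$$\mathbb E\big(\|e_l\|^2-\|u_l\|^2\big)^2=O(\|u_l\|^4/n),\qquad \mathbb E|\langle e_l,e_p\rangle|^2=O(\|u_l\|^2\|e_p\|^2/n).$$
By induction, $\|u_l\|^2\to b_l$ in probability as $n\to\infty$, uniformly in $u_1$, where
$$b_0=b_1=1,\qquad b_{l+1}=\sum_{p\le l}|c_{lp}|^2b_p.$$
The expectations $\mathbb E\|u_l\|^2$ satisfy the same recursion. By Lemma 1, $b_{H+1}=s_d$.

It remains to control small values. Translating a centered Gaussian cannot increase the probability of a centered ball (Anderson, 1955). Apply this to the half of $e_l$ with the larger variance. For $\Gamma\sim\mathcal N(0,I_n)$,
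$$\mathbb P\big(\|u_{l+1}\|\le r\|u_l\|\ \big|\ \text{past}\big)\le\mathbb P\big(|c_{ll}|\,\|\Gamma\|\le r\sqrt{2n}\big)=O(r),$$
uniformly in $n$. The last step uses the Chernoff bound $\mathbb P(\|\Gamma\|^2\le tn)\le(\mathrm e t)^{n/2}$.

These bounds and $\mathbb E\|u_{H+1}\|^2=s_d$ show that $\log\|u_{H+1}\|^2$ is bounded in $L^2$, uniformly in $n$ and $u_1$. Its mean therefore tends to $\log s_d>0$, uniformly in $u_1$.

For large $n$, the increments of $\log\|z_T\|^2$ have conditional means at least $\frac12\log s_d$ and bounded conditional variances. The strong law for martingales completes the proof. ∎

*Proof of Theorem 3.* Use the notation of Appendix C. Note that $\Lambda\to\infty$ as $\eta L\to0$. When $\beta=1$, we have $\Lambda=2\log_k(1/\varphi)$, so $\eta^2\sigma^2/B^\sharp=2/((k-1)\Lambda)$.

*(a)* Here $d\ge\ell$. By the end of the proof of Theorem 2(a), it suffices to show that $V_\ell\le c_1/2$.

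If $\beta=1$, choose $\zeta>0$ with $(1+\zeta)^2<1+\varepsilon$. Since $\nu=O(1/\Lambda)$, (10) allows us to take $U=(1+\zeta)\nu$ and $h=(1+\zeta)(k-1)/2$ in (11). For $j\le\ell$, the denominators are at least $1-(1+\zeta)^2/(1+\varepsilon)>0$. So all the right sides are $O_{k,\varepsilon}(1/\Lambda)$, and $V_\ell\to0$.

If $\beta<1$, then $\nu\le\nu_c/(1+\varepsilon)$. For small $\eta L$, Lemma 1 gives $V_1\le w'$ for some $w'<w$ depending only on $(k,\alpha,\varepsilon)$. Strict convexity gives $g(v)<v$ on $(0,w)$, so the iterates of $g$ from $w'$ tend to zero. By (10), $V_\ell\to0$.

*(b)* By Lemma 6, it suffices to show that $s_d(\varphi,\nu)>1$ for all $d$. For $\beta=1$, this is Lemma 5.

For $\beta<1$, the quantity $s_d$ is nondecreasing in $\nu$, so we may take $\nu=\nu_c/(1-\varepsilon)$. At $\varphi=0$ we have $m_j=1$, $v_0>w$ and $v_{j+1}=g(v_j)$, so $v_j\to\infty$. Fix $j_0$ with $v_{j_0}>2/\beta$.

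By continuity, for all small $\varphi$ we still have $v_{j_0}>2/\beta$, and $s_j>1$ for $j\le j_0$. As in Case 1 of Appendix C.2, $v_j>2/\beta$ then persists for all $j\ge j_0$. Hence $s_d>1$ at every depth. ∎
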